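# A Short Proof of the Error and Optimal-Noise Theorem for Differentially Private Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papachristou and Rahimian (2023) bound the error of private averaging over a network and identify Laplace noise as optimal. Their theorem covers four regimes: offline or online data, with protection of the signals alone or of the signals and the neighbors' estimates. We give a short, self-contained proof for all four. Applying the privacy constraint to half-lines gives the optimal noise, without linear programming duality or assumptions on densities. Both online algorithms reduce to a single recursion in which a contraction is followed by an independent increment, so no eigenvalue estimates are needed. The offline bound follows from the Pythagorean theorem. The factor $n$ in each stated rate improves to $\sqrt n$, and the online bounds no longer depend on the spectrum of the network. As in the original proof, optimality is under the Lipschitz form of differential privacy. An example shows that this qualification is necessary.

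## 1 Introduction

Differential privacy (DP) protects an input by requiring that a small change to it have little effect on the distribution of the output (Dwork et al., 2006). Agents who estimate a common quantity over a network, such as households estimating their average electricity use, can meet this requirement by adding noise to their messages. Two questions follow. How much of the noise survives in the estimates, and which noise does the least harm?

Papachristou and Rahimian (2023), henceforth PR, answer both questions for linear averaging rules. They expand the error of each rule in an eigenbasis and estimate the resulting sums and products. They then invoke a theorem of Koufogiannis et al. (2015), proved by duality for an infinite-dimensional linear program, to select the noise. This paper replaces both parts with elementary arguments and uses no result from either work.

### 1.1 Main Results

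**Notation.** We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The law $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$.

**The setup in brief (see Section 2).** Each of $n$ agents observes private signals $s$. The agents estimate the mean of a statistic $\xi(s)$, which has variance $\sigma^2$, by averaging with a symmetric doubly stochastic matrix $A=[a_{ij}]$. *Signal DP* protects an agent's signal. *Network DP* also protects the estimates she receives from her neighbors $\mathcal N_i$.

**Contributions (Sections 3 and 4).** The main theorem of PR is their Informal Theorem together with their Table 1, made precise in their Theorems 1–3 and Corollary 1. We prove it in the following stronger form.

> **Informal Theorem.** *Let $\Delta=\sup|\xi'|$. Put $b_i=\Delta/\varepsilon$ under Signal DP and $b_i=\max\{\Delta,\max_{j\in\mathcal N_i}a_{ij}\}/\varepsilon$ under Network DP. Both offline and online, assigning $\mathrm{Lap}(b_i)$ noise to agent $i$ uniquely minimizes the bound on the cost of privacy. This choice also minimizes every agent's mean squared error, and its total error obeys Table 1.*

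| Task | Rate stated by PR | Bound proved here |
|---|---|---|
| Offline (Theorem 1) | $O\big(n\beta^t(b+M_n)+b\big)$ | $\sqrt n\,\beta^t(\sqrt2\,b+M_n)+\sqrt2\,b$ |
| Online (Theorem 2) | $O\big(\frac n{\sqrt t}(b+\sigma)\big)$ | $\sqrt{n(2b^2+\sigma^2)/t}$ |

*Table 1. Total error after $t$ rounds under either protection. Here $b=\max_i b_i$, $M_n=\max_i|\xi(s_i)|$, and $\beta=\max\{\lambda_2(A),|\lambda_n(A)|\}$. Online agents start from a common value.*

The complete proof is in Appendix A.

### 1.2 Related Work

**Distributed estimation** by consensus supplies the algorithms. The nonprivate rules underlying PR are analyzed by Rahimian and Jadbabaie (2016). The online rule is a form of running consensus (Braca et al., 2008), for which passing from averages to running sums is standard. Nozari et al. (2015) study private consensus with a single initial perturbation. Splitting a vector into its mean and a disagreement part is also standard. Our simplification comes from observing that PR's online Network DP rule is itself running consensus, with a lazy version of $A$.

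**Optimal noise** depends on the privacy definition. When only inputs within unit distance are compared, staircase laws are optimal (Geng and Viswanath, 2012; Soria-Comas and Domingo-Ferrer, 2013). Under metric, or Lipschitz, privacy (Chatzikokolakis et al., 2013), Koufogiannis et al. (2015, Theorem 6) show that Laplace noise minimizes the second moment for the identity query. They establish that the noise has a density, formulate a dual program, and construct feasible dual solutions from a differential equation. Fernandes et al. (2021) prove a Bayesian optimality theorem on an interval, using discretization and Kantorovich–Rubinstein duality.

The work closest to our Lemma 1 is Awan and Ramasethu (2023, Lemma 3 and Theorem 16). They test shifted distributions on half-lines and use infinitely divisible tradeoff functions to show that log-concave canonical noise, including Laplace noise, is stochastically smallest. Thus neither the tail comparison nor the use of half-lines originates here. We obtain the comparison directly for PR's nonlinear queries by the chaining familiar from group privacy (Dwork and Roth, 2014). No tradeoff functions or canonical distributions are needed.

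## 2 The Distributed Environment and Its Privacy Protections

### 2.1 The Estimation Problem

There are $n\ge2$ agents. Their signals are i.i.d. and lie in an interval $\mathcal S$ on which $\xi$ is differentiable, with $0<\Delta=\sup_{\mathcal S}|\xi'|<\infty$. The statistic $\xi(s)$ has mean $m$ and finite variance $\sigma^2$. PR take the signals from an exponential family, but the proofs do not need this.

Offline, agent $i$ holds one signal $s_i$, and the target is $\widehat m=\frac1n\sum_i\xi(s_i)$. In PR's setting this is the minimum variance unbiased estimator of $m$. Offline expectations are conditional on the signals. Online, agent $i$ receives a signal $s_{i,t}$ in every round $t\ge1$, and the target is $m$.

As in PR's proofs, the noise variables are centered, have finite variance, and are independent of one another and of the signals.

### 2.2 The Update Rules

Let $\mathcal N_i=\{j\ne i:a_{ij}>0\}$. We use two standard facts. Every symmetric doubly stochastic matrix fixes $\mathbf 1$ and does not increase Euclidean norms. Also,

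$$\|A^tx\|\le\beta^t\|x\|\qquad\text{whenever }x\perp\mathbf 1. \tag{1}$$

Write $\boldsymbol\xi,\boldsymbol\xi_t$ for the vectors of statistics and $\mathbf d,\mathbf d_t$ for the noise vectors. In vector form, Algorithms 3, 4 and 5 of PR are

$$\nu_0=\boldsymbol\xi+\mathbf d,\qquad \nu_t=A\nu_{t-1}\qquad\text{(offline)}, \tag{2}$$

$$t\nu_t=(t-1)A\nu_{t-1}+\boldsymbol\xi_t+\mathbf d_t\qquad\text{(online, Signal DP)}, \tag{3}$$

$$t\nu_t=\big((t-2)I+A\big)\nu_{t-1}+\boldsymbol\xi_t+\mathbf d_t\qquad\text{(online, Network DP)}. \tag{4}$$

Online, $\nu_0$ is any deterministic vector. PR's formulas contain no initial term, which corresponds to $\nu_0=0$.

Let $\mu_t$ be the output of the same rule without noise, and let $m_*$ be the target, either $\widehat m$ or $m$. For a given choice of noise, the *cost of privacy* and the *total error* are

$$\mathrm{CoP}_t=\mathbb E\|\nu_t-\mu_t\|,\qquad \mathrm{TE}_t=\mathbb E\|\nu_t-m_*\mathbf 1\|.$$

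Each rule is linear in the noise. If we list the scalar noise variables used up to time $t$ as $d_k$, then

$$\nu_t=\mu_t+\sum_k d_k\,c_k \tag{5}$$

for deterministic vectors $c_k$ that do not depend on the noise laws. Hence the mean squared error (MSE) of agent $i$ is

$$\mathbb E(\nu_{i,t}-m_*)^2=\mathbb E(\mu_{i,t}-m_*)^2+\sum_k c_{k,i}^2\operatorname{Var}d_k. \tag{6}$$

### 2.3 Privacy Protections and the Optimal Noise

Following PR, agent $i$ calibrates her noise to the query

$$f(s)=\xi(s)\quad\text{(Signal DP)},\qquad f(s,y)=\xi(s)+\sum_{j\in\mathcal N_i}a_{ij}y_j\quad\text{(Network DP)},$$

where $y\in\mathbb R^{\mathcal N_i}$ holds the neighbors' estimates. In both cases, the supremum of the absolute partial derivatives of $f$ is $\varepsilon b_i$.

Call a noise variable $d$ *admissible* for agent $i$ if

$$\mathbb P\big(f(x)+d\in R\big)\ge e^{-\varepsilon\|x-x'\|_1}\,\mathbb P\big(f(x')+d\in R\big) \tag{7}$$

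for all inputs $x,x'$ and all Borel sets $R$.

**A note on the privacy constraint.** PR optimize over differentiable noise densities $p$ subject to $|\partial_{x_k}\log p(z-f(x))|\le\varepsilon$ (their Appendix A.1). Integrating this constraint gives (7), so our class of competitors contains theirs. Condition (7) implies the definition in their Section 2.3, which bounds the likelihood ratio by $e^\varepsilon$ when $\|x-x'\|_1\le1$. PR treat the two conditions as equivalent, but the latter is strictly weaker. Under it, Laplace noise is still private and all the error bounds still hold, but exact optimality is false (Appendix B.1). The optimality claim must therefore be read as in their proof.

**Lemma 1 (Optimal Noise).** *The law $\mathrm{Lap}(b_i)$ is admissible for agent $i$. Every admissible $d$ satisfies, for each choice of sign,*

$$\mathbb P(\pm d\ge u+r)\ge e^{-r/b_i}\,\mathbb P(\pm d\ge u)\qquad(u\in\mathbb R,\ r\ge0). \tag{8}$$

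*Consequently $\mathbb E d^2\ge2b_i^2$. For centered $d$, equality holds only if $d\sim\mathrm{Lap}(b_i)$.*

*Proof Sketch.* Condition (7) limits how much mass a half-line loses when it is moved slightly. Repeating the move gives (8). Adding the two tails gives $\mathbb P(|d|\ge r)\ge e^{-r/b_i}$, and the right side is the Laplace tail. See Appendix A.1. ∎

## 3 Minimum Variance Unbiased Estimation

The offline rule is the same under both protections. Only the value of $b_i$ changes.

**Theorem 1 (Offline Estimation with Signal or Network DP).** *Let $V=\sum_i\operatorname{Var}d_i$. Rule (2) has the following properties for every $t\ge0$.*

1. *For any noise laws,*
$$\mathrm{CoP}_t\le\sqrt{\frac Vn\big(1+(n-1)\beta^{2t}\big)},\qquad \mathrm{TE}_t\le\mathrm{CoP}_t+\sqrt n\,\beta^tM_n.$$
2. *Among admissible laws, $d_i\sim\mathrm{Lap}(b_i)$ uniquely minimizes $V$, and hence the bound on $\mathrm{CoP}_t$. It also minimizes every agent's MSE, and it gives*
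$$\mathrm{TE}_t\le\sqrt n\,\beta^t(\sqrt2\,b+M_n)+\sqrt2\,b.$$

*Proof Sketch.* The matrix $A^t$ preserves the mean of a vector and shrinks the orthogonal remainder by a factor of at most $\beta^t$. Apply this to the signals and to each agent's noise, and then use Lemma 1. See Appendix A.2. ∎

Since $n\ge2$, part 1 implies PR's finite-time bound

$$\mathrm{TE}_t\le\big(1+\sqrt{n-1}\,\beta^t\big)\sqrt V+\sqrt{n(n-1)}\,\beta^tM_n.$$

That bound is also increasing in $V$, so it has the same minimizer. Substituting $\mathrm{Lap}(b)$ noise into it leaves a nondecaying term $\sqrt{2n}\,b$. The factor $1/n$ in part 1 is what yields the $O(b)$ term that PR state. Their assumption that $A$ is nonsingular under Network DP is not needed.

**Tightness.** For $A=\mathbf 1\mathbf 1^{\mathsf T}/n$ and $t\ge1$, we have $\mathbb E\|\nu_t-\widehat m\mathbf 1\|^2=V/n$. The bound is therefore attained in mean square.

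## 4 Online Learning of Expected Values

For $t\ge2$, both online rules can be written as

$$t\nu_t=(t-1)W_t\,\nu_{t-1}+\boldsymbol\xi_t+\mathbf d_t,\qquad 
W_t=\begin{cases}A&\text{for (3)},\\[2pt] \frac{t-2}{t-1}I+\frac1{t-1}A&\text{for (4)}.\end{cases} \tag{9}$$

In each case $W_t$ is a convex combination of $I$ and $A$, so it is symmetric and doubly stochastic. The proof needs nothing else about $W_t$.

**Theorem 2 (Online Learning with Signal or Network DP).** *Let $V_t=\sum_{\tau=1}^t\sum_i\operatorname{Var}d_{i,\tau}$. Put $\kappa=0$ for rule (3) and $\kappa=\|(A-I)\nu_0\|$ for rule (4), so that $\kappa=0$ whenever the agents start from a common value. Both rules have the following properties for every $t\ge1$.*

1. *For any noise laws,*
$$\mathrm{CoP}_t\le\frac{\sqrt{V_t}}t,\qquad \mathrm{TE}_t\le\frac{\sqrt{\kappa^2+nt\sigma^2+V_t}}t.$$
2. *Among admissible laws, $d_{i,\tau}\sim\mathrm{Lap}(b_i)$ for $\tau\le t$ uniquely minimizes $V_t$, and hence both bounds. It also minimizes every agent's MSE, and it gives*
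$$\mathrm{TE}_t\le\sqrt{\frac{n(2b^2+\sigma^2)}t}+\frac\kappa t.$$

*Proof Sketch.* In each round, the scaled error $t(\nu_t-m\mathbf 1)$ is multiplied by $W_t$ and receives an independent centered increment. Its mean square grows by at most that of the increment. See Appendix A.3. ∎

PR's finite-time bounds equal $\big(\sqrt{nt\sigma^2}+\sqrt{V_t}\big)/t$ multiplied by

$$1+\sqrt{\frac{n-1}{1-\beta^2}}\quad\text{(Signal DP)}\qquad\text{or}\qquad1+\sqrt{\frac{n-1}{3-2\beta}}\quad\text{(Network DP)}.$$

With their initialization $\kappa=0$, so Theorem 2 replaces both multipliers by $1$. Their bounds are increasing in $V_t$ and have the same minimizer as ours. For arbitrary $\nu_0$, an initial term is unavoidable in rule (4), since $\nu_1=(A-I)\nu_0+\boldsymbol\xi_1+\mathbf d_1$.

**Tightness.** The bounds in part 1 are attained in mean square at $t=1$ for every $A$, and at every $t$ for $A=I$.

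## 5 Discussion and Conclusion

**What is protected.** Fix the unprotected inputs of an online update. The released estimate is then an invertible affine function of $f(x)+d$, so (7) is exactly the privacy of that release.

Offline, the whole trajectory is a function of $\boldsymbol\xi+\mathbf d$. With either Laplace calibration, changing the signal vector from $s$ to $s'$ changes the probability of any event by a factor of at most $e^{\varepsilon\|s-s'\|_1}$. This protects an agent's signal and her neighbors' signals at all times.

PR's Appendix A.2 further asserts that later offline updates are private when the neighbors' previous *estimates* are treated as inputs. This assertion is not part of their theorem statements, and we do not claim it. It fails on the triangle with $a_{ii}=0$ and $a_{ij}=1/2$, where $A$ is nonsingular and the update is a nonconstant deterministic function of those inputs.

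**Extensions.** The proof of Theorem 2(1) applies unchanged to any deterministic sequence of symmetric doubly stochastic matrices. Appendix B.2 shows that Laplace noise minimizes $\mathrm{CoP}_t$ and $\mathrm{TE}_t$ themselves, in addition to their upper bounds.

**Conclusion.** The theorem rests on two facts. Admissible noise has two-sided tails at least as heavy as those of Laplace noise, and averaging does not increase the Euclidean norm. The spectrum of the network is needed only for the geometric decay in the offline task.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

By the mean value theorem, $|f(x)-f(x')|\le\varepsilon b_i\|x-x'\|_1$. A shift by $h$ changes the density of $\mathrm{Lap}(b_i)$ by a factor of at most $e^{|h|/b_i}$, so this law is admissible.

Now let $d$ be admissible. Take inputs with $h=f(x')-f(x)>0$, and put $\delta=\|x-x'\|_1$. Apply (7) to $R=[f(x')+u,\infty)$. Apply it also, with $x$ and $x'$ exchanged, to $R=(-\infty,f(x)-u]$. This gives

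$$\mathbb P(\pm d\ge u+h)\ge e^{-\varepsilon\delta}\,\mathbb P(\pm d\ge u)\qquad\text{for all }u.$$

Iterating $\lceil r/h\rceil\le r/h+1$ times yields

$$\mathbb P(\pm d\ge u+r)\ge e^{-\varepsilon r\delta/h-\varepsilon\delta}\,\mathbb P(\pm d\ge u).$$

Since $\varepsilon b_i$ is the supremum of the absolute partial derivatives of $f$, there are pairs $x,x'$ along which $\delta\to0$ and $h/\delta\to\varepsilon b_i$. Passing to the limit proves (8).

Put $p_\pm=\mathbb P(\pm d\ge0)$, so that $p_++p_-\ge1$. By (8) with $u=0$,

$$\mathbb E d^2=\int_0^\infty2r\,\mathbb P(|d|\ge r)\,\mathrm dr\ \ge\ (p_++p_-)\int_0^\infty2re^{-r/b_i}\,\mathrm dr\ \ge\ 2b_i^2.$$

Equality forces $p_++p_-=1$ and $\mathbb P(\pm d\ge r)=p_\pm e^{-r/b_i}$ for almost every $r>0$, hence for every $r>0$ by monotonicity. Then $\mathbb Ed=b_i(p_+-p_-)$. If $d$ is centered, it follows that $p_\pm=1/2$ and $d\sim\mathrm{Lap}(b_i)$. ∎

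### A.2 Proof of Theorem 1

Let $e_j$ be the $j$th coordinate vector. The vector $e_j-\mathbf 1/n$ is orthogonal to $\mathbf 1$ and has squared norm $(n-1)/n$. Thus $A^te_j=\mathbf 1/n+A^t(e_j-\mathbf 1/n)$ is an orthogonal decomposition. Since the noise variables are independent and centered, (1) gives

$$\mathrm{CoP}_t^2\le\mathbb E\|A^t\mathbf d\|^2=\sum_j\|A^te_j\|^2\operatorname{Var}d_j\le\Big(\frac1n+\frac{n-1}n\beta^{2t}\Big)V.$$

Likewise, $\boldsymbol\xi-\widehat m\mathbf 1$ is the orthogonal projection of $\boldsymbol\xi$ onto $\mathbf 1^\perp$, so

$$\|\mu_t-\widehat m\mathbf 1\|=\|A^t(\boldsymbol\xi-\widehat m\mathbf 1)\|\le\beta^t\|\boldsymbol\xi\|\le\sqrt n\,\beta^tM_n.$$

The triangle inequality completes part 1.

By Lemma 1, Laplace noise uniquely minimizes each $\operatorname{Var}d_i$. It therefore uniquely minimizes $V$, and it minimizes every MSE in (6). Substituting $V\le2nb^2$ and using $\sqrt{1+(n-1)\beta^{2t}}\le1+\sqrt n\,\beta^t$ gives part 2. ∎

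### A.3 Proof of Theorem 2

Put $y_t=t(\nu_t-m\mathbf 1)$ and $z_t=\boldsymbol\xi_t-m\mathbf 1+\mathbf d_t$. By (3) or (4), $y_1$ equals $z_1$ plus a deterministic vector of norm $\kappa$. Since $W_t\mathbf 1=\mathbf 1$, equation (9) becomes

$$y_t=W_ty_{t-1}+z_t\qquad(t\ge2).$$

The vector $z_t$ is centered and independent of $y_{t-1}$, and $W_t$ does not increase norms. Therefore

$$\mathbb E\|y_t\|^2=\mathbb E\|W_ty_{t-1}\|^2+\mathbb E\|z_t\|^2\le\mathbb E\|y_{t-1}\|^2+\mathbb E\|z_t\|^2.$$

Summing over rounds,

$$t^2\,\mathrm{TE}_t^2\le\mathbb E\|y_t\|^2\le\kappa^2+\sum_{\tau=1}^t\mathbb E\|z_\tau\|^2=\kappa^2+nt\sigma^2+V_t.$$

The sequence $t(\nu_t-\mu_t)$ starts at $\mathbf d_1$ and obeys the same recursion with increments $\mathbf d_t$. Hence $t^2\,\mathrm{CoP}_t^2\le V_t$, which completes part 1.

By Lemma 1, Laplace noise uniquely minimizes $V_t$, and it minimizes every MSE in (6). Substituting $V_t\le2ntb^2$ gives part 2. ∎

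## B The Scope of Laplace Optimality

Neither result in this appendix is used in the proofs above.

### B.1 Unit Adjacency Is Not Enough

Take $\mathcal S=\mathbb R$, $\xi(s)=s$ and $\varepsilon=1$. Under either protection $b_i=1$, so the Laplace variance is $2$.

We compare with one of the staircase laws of Geng and Viswanath (2012). Let $d=K+U$, where $\mathbb P(K=k)\propto e^{-|k|}$ on $\mathbb Z$, and $U$ is independent and uniform on $[-\frac12,\frac12)$. The density of $d$ at $z$ is proportional to $\exp(-|\lfloor z+\frac12\rfloor|)$. A shift of size at most $1$ changes it by a factor of at most $e$. Hence $d$ satisfies the unit-adjacency definition, yet

$$\operatorname{Var}d=\frac{2e}{(e-1)^2}+\frac1{12}<1.93.$$

Adding an independent centered Gaussian of variance $0.01$ preserves privacy, makes the density smooth, and keeps the variance below $2$. So assuming a differentiable density does not restore optimality under unit adjacency.

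### B.2 All Convex Losses

**Proposition 1.** *For each of the rules (2)–(4) and every convex $\Phi:\mathbb R^n\to[0,\infty)$, the choice $\mathrm{Lap}(b_i)$ minimizes both $\mathbb E\Phi(\nu_t-\mu_t)$ and $\mathbb E\Phi(\nu_t-m_*\mathbf 1)$ among independent, centered, admissible noises. In particular, it minimizes $\mathrm{CoP}_t$ and $\mathrm{TE}_t$.*

*Proof.* We use the standard stop-loss argument for the convex order (Shaked and Shanthikumar, 2007, Chapter 3). Let $d$ be centered and admissible for agent $i$, and let $Z\sim\mathrm{Lap}(b_i)$. Since $\mathbb P(|d|\ge r)\ge e^{-r/b_i}$, we have $\mathbb E(\pm d)_+=\frac12\mathbb E|d|\ge b_i/2$. Integrating (8) over $u\ge0$ gives, for $r\ge0$,

$$\mathbb E(\pm d-r)_+\ge e^{-r/b_i}\,\mathbb E(\pm d)_+\ge\frac{b_i}2e^{-r/b_i}=\mathbb E(\pm Z-r)_+.$$

A convex function $\varphi:\mathbb R\to\mathbb R$ with second-derivative measure $\gamma\ge0$ can be written as

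$$\varphi(z)=\varphi(0)+\varphi'_-(0)z+\int_{[0,\infty)}(z-r)_+\,\gamma(\mathrm dr)+\int_{(-\infty,0)}(-z-|r|)_+\,\gamma(\mathrm dr).$$

Both $d$ and $Z$ are centered, so Tonelli's theorem gives $\mathbb E\varphi(d)\ge\mathbb E\varphi(Z)$.

By (5), each of the two losses is convex in any one noise variable when the signals and the other noise variables are fixed. Replacing the noise variables one at a time by independent Laplace variables therefore never increases the expected loss. ∎
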